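\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{FIR-Tightening in Convnets:\\ Sharp Lower Bounds and Generic Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FIR-tightening tries to make a strided convolutional layer Parseval by repeatedly passing to the canonical Parseval frame and truncating the filters. Haider et al.\ observed that it succeeds within a few iterations. We examine how far this observation can be turned into a theorem, for $M$ channels, stride $d$ and kernel size $d(n+1)$ with $n\ge2$. For every $M$ with $d\le M<2d$, we construct an open set of initializations on which the error after $t$ steps has exact order $t^{-n/(2n-2)}$. Hence $1/2$ is the best convergence exponent that holds for all kernel sizes. For square layers, the errors are almost never summable unless $n$ divides the degree of the limit. We also construct frames whose lower frame bound is driven to zero. Such a collapse is the only way in which the method can fail from a generic start, and it does not occur for generic layers with at least $d(n+1)$ channels. These layers converge geometrically, but at random initialization the contraction factor tends to $n/(n+1)$ as the width grows.
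\end{abstract}

\section{Introduction}\label{sec:intro}

A strided convolutional layer is a filterbank with finite impulse response (FIR) filters. Its stability is measured by the extreme eigenvalues $A,B$ of its frame operator $S$, and the best case is a \emph{Parseval} layer, $S=I$. Haider, Lostanlen, Ehler, Holighaus and Balazs~\cite{haider} characterize this case by the cancellation of aliasing and compare several ways of reaching it. Their reference method is \emph{FIR-tightening}: replace the analysis operator $\Theta$ by $\Theta S^{-1/2}$, cut the filters back to the kernel size, and repeat. They report that a few iterations suffice in their experiments, and that machine precision can generally be reached if the initial layer is a frame. They give no convergence proof.

FIR-tightening is a method of alternating projections. Such methods have been used to design structured tight frames~\cite{tropp} and to shorten nearly paraunitary systems~\cite{weiss}. They converge geometrically near a transversal or non-tangential intersection of manifolds~\cite{lewis,andersson}. For subanalytic sets, Noll and Rondepierre~\cite{noll} obtain a local polynomial rate with an unspecified exponent, and exact exponents are known for certain convex sets~\cite{ochiai}. These results do not decide which case occurs for filterbanks, or whether the limit is Parseval at all. Closest to the second question is the work of Legat, Yuan and Parrilo~\cite{legat}, who show that writing a scalar polynomial as a sum of squares has no spurious second-order critical points. For real matrix polynomials such points can exist~\cite{blekherman}.

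We prove the following for layers with $M\ge d$ complex filters, stride $d$ and kernel size $L_K=d(n+1)$, where $n\geq2$. Let $\eps_t$ denote the operator norm of $S-I$ after $t$ steps.
\begin{enumerate}[(a)]
\item If $M=d$, the determinant of a Parseval polyphase matrix has some degree $k\in\{0,\dots,dn\}$. For all but the $d+1$ degrees divisible by $n$, almost every run with a limit of degree $k$ has $\sum_t\eps_t=\infty$. The exceptions are necessary (Theorem~\ref{thm:square}).
\item If $M<2d$, then $\eps_t\asymp t^{-n/(2n-2)}$ for almost every initialization near an explicit Parseval layer (Theorem~\ref{thm:rate}). Accuracy $\epsilon$ then costs on the order of $\epsilon^{-2+2/n}$ steps. Every run with a Parseval limit needs only $o(\epsilon^{-2})$ steps, so the exponent $2$ is sharp as the kernel size grows.
\item For every $M\geq d$, almost every run either converges to a Parseval layer or loses rank at all frequencies (Theorem~\ref{thm:global}). The second case does occur for some frames (Proposition~\ref{prop:collapse}).
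\item If the kernels span $\CC^{L_K}$, the limit is Parseval and convergence is geometric. For wide Gaussian layers the contraction factor tends to $1-d/L_K$ (Theorems~\ref{thm:wide} and~\ref{thm:random}).
\end{enumerate}

The lower bounds share one mechanism. The zeros of a polyphase determinant in the unit disc must all reach the origin, but the frame operator may not detect their position to first order. If the error decayed quickly, the iteration would stop before it had removed a generic displacement of these zeros.

Section~\ref{sec:basics} describes the iteration in polyphase form, and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:global} determines the generic limits, and Section~\ref{sec:random} treats random initialization. Section~\ref{sec:multi} covers multi-channel layers and real kernels. Section~\ref{sec:conclusion} lists what remains open.

\section{Filterbanks and FIR-Tightening}\label{sec:basics}

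\subsection{Basics and notation}

A layer consists of $M\geq d$ filters $w_j\in\CC^L$ supported on the first $L_K$ samples. It acts by circular convolution and decimation, $\Theta x=((x\ast w_j)\!\downarrow_d)_{j=1}^M$, and $S=\Theta^*\Theta$. We assume throughout that
\[
L_K=d(n+1),\qquad n\geq2,\qquad L=dN\geq 2L_K-1 .
\]
This includes the minimal signal length used in~\cite{haider}. It implies $N\geq2n+1$, and $N\geq2n+2$ if $d\geq2$.

We identify a layer with its polyphase matrix
\[
W(z)=\sum_{k=0}^nW_kz^k,\qquad (W_k)_{j,i}=w_j[dk+i-1],\qquad W_k\in\CC^{M\times d}.
\]
Let $\Omega$ be the set of $N$-th roots of unity, and let $\int$ denote the average over $\Omega$. Up to unitary maps, $\Theta$ is multiplication by $W$ on $\Omega$, and $S$ is multiplication by $Q=W^*W$. The layer is a \emph{frame} if $Q>0$ on $\Omega$.

Matrix functions on $\Omega$ carry the real inner product $\langle X,Y\rangle=\operatorname{Re}\int\tr X^*Y$. The layers form a subspace $\cK$ of the $M\times d$ matrix functions, with orthogonal projection $P$. ``Almost every'' refers to Lebesgue measure on $\cK$. We put
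\[
\Phi(W)=Q-I,\qquad D_WU=W^*U+U^*W\quad(U\in\cK),\qquad \cP=\{W\in\cK:\Phi(W)=0\},
\]
so that $D_W$ is the derivative of $\Phi$ and $\cP$ is the set of Parseval layers. The function $\Phi=\sum_{|k|\le n}\Phi_kz^k$ is determined by its values on $\Omega$. Hence Parseval layers are isometric on the whole unit circle. We call the exponent $k$ a \emph{lag}. With $\widetilde W(z)=z^nW(1/\bar z)^*$ we have the polynomial identity
\begin{equation}\label{eq:para}
\widetilde WW=z^nI+z^n\Phi .
\end{equation}
Constants $c,C>0$ may depend on $M,d,n,N$ and may change from line to line.

\subsection{The iteration as a descent method}

One step of FIR-tightening maps a frame $W$ to
\[
\cT W=PV,\qquad V=WQ^{-1/2}.
\]
The \emph{orbit} $W^{(t)}=\cT^tW$ is \emph{infinite} if all its members are frames. Note that $\cT(\lambda W)=\cT W$ for $\lambda>0$, and that $\|\cT W\|^2\le d$.

The polar factor $V$ is the point nearest to $W$ in the compact manifold $\cV=\{V:V^*V=I\text{ on }\Omega\}$. Define
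\[
f(W)=\dist(W,\cV)^2=\|Q^{1/2}-I\|^2=\|W\|^2-2\nu(W)+d,\qquad \nu(W)=\int\tr Q^{1/2},
\]
and write $f_t=f(W^{(t)})$. The function $\nu$ is an average of nuclear norms. It is convex, and on frames it is analytic with gradient $PV$. Together with $\|V-W\|^2=\|V-PV\|^2+\|PV-W\|^2$, this gives
\begin{equation}\label{eq:descent}
\cT W=W-\tfrac12\nabla f(W),\qquad \|\cT W-W\|^2\le f(W)-f(\cT W).
\end{equation}
Near $\cP$, the value $f$ is an analytic function of $\Phi$ with leading term $\frac14\|\Phi\|^2$. There we have $\eps_t\asymp\sqrt{f_t}$ and
\begin{equation}\label{eq:local}
\nabla f(W)=\tfrac12D_W^*\Phi+O(\|\Phi\|^2),\qquad \dd\cT(W)=I-\tfrac14D_W^*D_W+O(\|\Phi\|).
\end{equation}
Moreover, $0\le\frac14D_W^*D_W\le I$ for $W\in\cP$.

The next lemma follows from a standard argument~\cite{absil}; compare~\cite{noll}.

\begin{lemma}\label{lem:conv}
The following holds.
\begin{enumerate}[(i)]
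\item Every infinite orbit converges. If the limit is Parseval, then $\eps_t=O(t^{-\beta})$ for some $\beta>1/2$.
\item Let $W_*\in\cK$ and $\mathcal I\subset\cK$. Suppose that every $W\in\mathcal I$ near $W_*$ is a frame with $\cT W\in\mathcal I$ and $f(\cT W)\geq f(W_*)$. Then orbits that start in $\mathcal I$ close enough to $W_*$ stay in any prescribed neighborhood of $W_*$, and $f_t\to f(W_*)$. This applies with $\mathcal I=\cK$ to every $W_*\in\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $f$ is continuous and semialgebraic. By the nonsmooth \L ojasiewicz inequality~\cite{bolte}, for every $W_*$ there is $\theta\in(\frac12,1)$ such that $|f-f(W_*)|^\theta\le C\|\nabla f\|$ at all frames near $W_*$. Put $h_t=f_t-f(W_*)$. If $W^{(t)}$ is near $W_*$ and $h_{t+1}\geq0$, then \eqref{eq:descent} and the concavity of $h^{1-\theta}$ give
\[
\|W^{(t+1)}-W^{(t)}\|\le C\big(h_t^{1-\theta}-h_{t+1}^{1-\theta}\big).
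\]
In (ii), the orbit therefore has length at most $Ch_0^{1-\theta}$. Since $\nabla f(W^{(t)})\to0$, also $h_t\to0$. In (i), apply the same estimate at an accumulation point $W_*$. If $W_*\in\cP$, then $f_t-f_{t+1}\geq cf_t^{2\theta}$ for large $t$, so $f_t=O(t^{-1/(2\theta-1)})$.
\end{proof}

Since $d-f_{t-1}\le\|W^{(t)}\|^2\le d$, the optimal frame bounds satisfy $\eps_t-f_{t-1}\le B_t-A_t\le2\eps_t$. Theorems~\ref{thm:square} and~\ref{thm:rate} therefore also hold with $B_t/A_t-1$ in place of $\eps_t$.

\subsection{Orbits avoid null sets}

The map $\cT$ is not injective, so we must rule out that it sends many layers into an exceptional set. We say that a set $\cN\subset\cK$ \emph{catches} an orbit if, for some $t$, it contains $\lambda W^{(t)}$ for all $\lambda$ near $1$.

\begin{lemma}\label{lem:null}
Let $\cN\subset\cK$ be a null set. For almost every layer, the orbit is infinite and is not caught by $\cN$.
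\end{lemma}

\begin{proof}
The non-frames form a cone that is a proper complex algebraic set. Hence they are null, and the set of frames is connected. By Fubini's theorem, the rays that meet $\cN$ in an interval lie in a null cone. It thus suffices to show that $\cT$ pulls null cones back to null cones.

For this purpose we may replace $\cT=\nabla\nu$ by $\nu\nabla\nu$. Its derivative $\nu\nabla^2\nu+\nabla\nu\otimes\nabla\nu$ is invertible wherever $\ker\nabla^2\nu(W)=\RR W$. If there is one such frame, then by analyticity $\nu\nabla\nu$ is a local diffeomorphism almost everywhere, and we are done.

The kernel of $\nabla^2\nu(W)$ consists of the directions $U\in\cK$ in which the polar factor is stationary. These are the $U$ that equal $V$ times a Hermitian function. By appending zero rows we may assume $M=d$, and the condition becomes $V^*U=U^*V$. For $d=1$ take $W=1$. For $d\geq2$, let $J$ be a nilpotent Jordan block and take
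\[
W=I+\epsilon E,\qquad E=Jz+i\tau J^*z^n .
\]
Then $V=I+\epsilon K+\epsilon^2(\frac12K^2+K')+O(\epsilon^3)$, where $K=\frac12(E-E^*)$ and $K'$ is skew-Hermitian.

Let $U$ be a solution of bounded norm, and let $H$ be the Hermitian part of its constant term. The kernel of $U\mapsto U-U^*$ on $\cK$ consists of the Hermitian constants. Expanding $V^*U=U^*V$ to first order therefore gives
\[
U=H+\epsilon Y+O(\epsilon^2),\qquad Y=\tfrac12(EH+HE).
\]
Since $N\geq2n+2$, the Fourier coefficient of $U-U^*$ on $\Omega$ at lag $n+1$ vanishes. The second-order terms now show that the same coefficient of
\[
R(H)=\tfrac12[K^2,H]-KY-Y^*K-K'H-HK'
\]
is $O(\epsilon)$. The solution $U=W$, for which $H=I$, shows that $K'$ and $-\frac12(KE+E^*K)$ agree at this lag. After this substitution, $R(H)$ becomes
\[
\tfrac18(\Gamma-\Gamma^*),\qquad\Gamma=[E,[E,H]],
\]
up to terms that contain both $E$ and $E^*$. Those terms have lags of modulus less than $n$. Hence the coefficient at lag $n+1$ equals
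\[
\tfrac{i}{8}m\tau\big([J,[J^*,H]]+[J^*,[J,H]]\big)+O(\tau^2),
\]
where $m=2$ if $N=2n+2$, and $m=1$ otherwise.

If the kernel were larger than $\RR W$, we could take $\|U\|=1$ and $\tr H=0$, so that $\|H\|=1+O(\epsilon)$. The inner product of the last bracket with $H$ is $\|[J,H]\|^2+\|[J^*,H]\|^2$. This is at least $c$, because only scalars commute with both $J$ and $J^*$. Choosing first $\tau$ and then $\epsilon$ small gives a contradiction.
\end{proof}

\section{Lower Bounds on the Speed of Tightening}\label{sec:lower}

\subsection{An obstruction to fast convergence}

Suppose that the Parseval layers satisfy an equation that the linearized Parseval condition does not imply. We show that convergence is then almost never fast. No smoothness of $\cP$ is needed.

\begin{proposition}\label{prop:slow}
Let $\mathcal U\subset\cK$ be open, and let $a\colon\mathcal U\to\CC$ be a $C^1$ function that vanishes on $\cP\cap\mathcal U$. Consider the layers whose orbit converges to some $W_*\in\cP\cap\mathcal U$ at which $\dd a(W_*)$ does not vanish on $\ker D_{W_*}$. Almost all of them satisfy $\sum_t\eps_t=\infty$.
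\end{proposition}

\begin{proof}
Put $e_t=\sqrt{f_t}$, and let $\Pi$ be the orthogonal projection onto $\ker D_{W_*}$. Fix an integer $j\geq1$, a member $U$ of an orthonormal basis of $\cK$, and a small $\eta=\eta(j)>0$. Let $\cN_{j,U}$ be the Borel set of layers whose orbit has a limit $W_*\in\cP\cap\mathcal U$ such that
\[
\sum_{t\geq0}e_t<\eta,\qquad \|\dd a(W_*)\|\le j,\qquad|\dd a(W_*)\Pi U|\geq1/j,
\]
and such that all nonzero eigenvalues of $\frac14D_{W_*}^*D_{W_*}$ are at least $1/j$. Every orbit under consideration with summable errors is caught by one of these countably many sets. By Lemma~\ref{lem:null} and Fubini's theorem, it suffices to show that each $W\in\cN_{j,U}$ is isolated in $\cN_{j,U}\cap(W+\RR U)$.

We first bound the remaining length $r_t=\sum_{s\geq t}\Delta_s$ of the orbit, where $\Delta_s=\|W^{(s+1)}-W^{(s)}\|$. Since $e_t$ is nonincreasing, $(t+1)e_t\le\eta$. By \eqref{eq:descent}, $\sum_{s\geq t}\Delta_s^2\le e_t^2$. Thus
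\[
\sum_s(s+1)^2\Delta_s^2\le\sum_t(2t+1)e_t^2\le2\eta^2 .
\]
The Cauchy--Schwarz inequality and the dual form of Hardy's inequality give
\begin{equation}\label{eq:hardy}
r_t^2\le\frac{4\eta^2}{t+1},\qquad\sum_tr_t^2\le8\eta^2 .
\end{equation}

Now suppose that $W'=W+hU$ also lies in $\cN_{j,U}$, with $h\neq0$ small. We mark its orbit by primes and put
\[
\delta_t=W'^{(t)}-W^{(t)},\qquad u_t=\Pi\delta_t,\qquad v_t=\delta_t-u_t,\qquad\rho_t^2=r_t^2+h^2+e_t+e_t' .
\]
For $m=\lfloor\eta/h^2\rfloor$ we have $\sum_{t<m}\rho_t^2\le C\eta$. As long as $\|\delta_t\|\le3|h|$, every point $X$ between $W^{(t)}$ and $W'^{(t)}$ satisfies $\|X-W_*\|\le C\rho_t$, and hence $\|D_X\Pi\|\le C\rho_t$. Since $\Phi$ is quadratic, also $\|\Phi(X)\|\le C\rho_t^2$. Integrating \eqref{eq:local} along the segment yields
\begin{align*}
\|u_{t+1}-u_t\|&\le C\rho_t^2|h|+C\rho_t\|v_t\|,\\
\|v_{t+1}\|&\le(1-1/j)\|v_t\|+C\rho_t|h| .
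\end{align*}
Up to time $m$, the second inequality gives $\sum_t\|v_t\|^2\le C_jh^2$ and $\|v_t\|\le((1-1/j)^t+C_j\sqrt\eta)|h|$. The first then gives $\|u_t-u_0\|\le C_j\sqrt\eta\,|h|$. For small $\eta$, the bound $\|\delta_t\|\le3|h|$ therefore persists up to time $m$, by induction.

By \eqref{eq:hardy}, both orbits move at most $2\sqrt\eta\,|h|$ after time $m$. Thus, for small $h$,
\[
\|W_*'-W_*-h\Pi U\|\le C_j\sqrt\eta\,|h| .
\]
It follows that $|a(W_*')-a(W_*)|\geq(1/j-jC_j\sqrt\eta)|h|-o(|h|)$. This is positive if $\eta(j)$ and $h$ are small, whereas $a$ vanishes at both limits.
\end{proof}

\subsection{Square layers}

Let $M=d$. The determinant of a Parseval layer is a polynomial of modulus one on the circle. It therefore equals $\gamma z^k$ with $|\gamma|=1$, and we call $k$ the \emph{degree} of the layer.

\begin{theorem}\label{thm:square}
Let $M=d$ and $0\le k\le dn$. The following holds.
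\begin{enumerate}[(i)]
\item If $n\nmid k$, then $\sum_t\eps_t=\infty$ for almost every layer whose orbit converges to a Parseval layer of degree $k$. The layers with such a limit include a neighborhood of every Parseval layer of degree $k$.
\item If $n\mid k$, there is a nonempty open set of layers whose orbits converge geometrically to Parseval layers of degree $k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The degree is locally constant on $\cP$, so the last claim in (i) follows from Lemma~\ref{lem:conv}. Let $a(W)$ be the sum of the zeros of $\det W$ in the unit disc, counted with multiplicity. It is analytic near $\cP$ and vanishes on $\cP$.

Let $W\in\cP$ have degree $k$. Since $W_n^*W_0=\Phi_{-n}=0$, the ranges of $W_0$ and $W_n$ are orthogonal. Suppose that their dimensions $p$ and $q$ add up to $d$. By Jacobi's identity for unitary matrices, each minor of $W$ equals $\pm\gamma z^k$ times the conjugate of the complementary minor on the circle. Some $p\times p$ minor has a nonzero constant term, which forces $k\le qn$. Some $q\times q$ minor has degree $qn$, which forces $qn\le k$. Hence $k=qn$.

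If $n\nmid k$, there is thus a unit vector $\xi$ with $\xi^*W_0=\xi^*W_n=0$. Then $U=(z-z^{-1})\xi\xi^*W$ lies in $\cK$. We have $D_WU=0$, because $z-z^{-1}$ is imaginary on the circle. Moreover,
\[
\det(W+sU)=\gamma z^{k-1}(sz^2+z-s),
\]
so $\dd a(W)U=1$. Proposition~\ref{prop:slow} proves (i).

For (ii), write $k=qn$ and take $W_*=\diag(I_{d-q},z^nI_q)$. In the corresponding block notation, the range of $D_{W_*}$ consists of the Hermitian trigonometric polynomials of degree at most $n$ whose $(1,2)$ block has no negative lags. For $W$ near $W_*$, the blocks $W_{11}$ and $\widetilde W_{22}$ are invertible as power series at $0$, and
\[
\begin{pmatrix}I&-\widetilde W_{12}\widetilde W_{22}^{-1}\end{pmatrix}\widetilde W\,W\begin{pmatrix}-W_{11}^{-1}W_{12}\\ I\end{pmatrix}
=\begin{pmatrix}*&0\end{pmatrix}\begin{pmatrix}0\\ *\end{pmatrix}=0 .
\]
Insert \eqref{eq:para} and reduce modulo $z^n$. This shows that the negative lags of the block $\Phi_{12}$ have size $O(\|W-W_*\|\,\|\Phi\|)$. So $\Phi$ makes a small angle with the range of $D_{W_*}$, and \eqref{eq:local} gives $\|\nabla f\|^2\geq cf$ near $W_*$. Now \eqref{eq:descent} and Lemma~\ref{lem:conv} give geometric convergence.
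\end{proof}

\subsection{The exact rate}

The following theorem shows that the bound $1/2$ on the exponent in Lemma~\ref{lem:conv} cannot be replaced by any larger constant.

\begin{theorem}\label{thm:rate}
Let $d\le M<2d$, and put $r=M-d$ and $s=2d-M$. Consider the Parseval layer
\[
W_*=\begin{pmatrix}X_*\\ Y_*\end{pmatrix},\qquad X_*=\diag\big(\tfrac1{\sqrt2}I_r,\,I_{s-1},\,z\big),\qquad Y_*=\begin{pmatrix}\tfrac1{\sqrt2}z^nI_r&0\end{pmatrix}.
\]
For almost every layer in a neighborhood of $W_*$, and for every layer in a nonempty open subset of it, the orbit converges to a Parseval layer with
\[
\eps_t\asymp t^{-\frac n{2n-2}},\qquad\dist(W^{(t)},\cP)\asymp t^{-\frac1{2n-2}}\qquad(t\to\infty).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:conv}, we may work in an arbitrarily small neighborhood of $W_*$. We write $o(1)$ for quantities that tend to zero as this neighborhood shrinks.

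\emph{Step 1: coordinates.} The rows of $W_*^*U$, for $U\in\cK$, can be chosen independently. Their lags range over $[-n,n]$ for the first $r$ rows, over $[0,n]$ for the next $s-1$ rows, and over $[-1,n-1]$ for the last row. Let $b\in\CC^s$ consist of the last $s$ entries of the last column of $\Phi_{-n}$, and let $y$ collect all other real coordinates of $\Phi_0,\Phi_{-1},\dots,\Phi_{-n}$. The list of lags shows that the range of $D=D_{W_*}$ is exactly $\{b=0\}$. So $\dd y(W_*)$ is onto and has kernel $\ker D$.

Split a nearby layer into blocks $X,Y$ like $W_*$, and let $a\in\CC$ be the simple zero of $\det X$ near $0$. Adding $-\alpha+\bar\alpha z^2$ to the entry $z$ of $X_*$ is a direction in $\ker D$ on which $\dd a=\alpha$. Let $x$ be the orthogonal projection of $W-W_*$ onto $\ker D\cap\ker\dd a(W_*)$. Then $(x,a,y)$ are analytic coordinates near $W_*$.

\emph{Step 2: a normal form.} Let $u$ be the vector with $X(a)u=0$ and last entry $1$. Let $\Lambda=(\Lambda'\;\;I_s)$ be the $s\times d$ matrix with $\Lambda\widetilde Y(a)=0$. Both depend real-analytically on $W$. At $W_*$, the vector $u$ is the last unit vector and $\Lambda'=0$. Since $\widetilde WW=\widetilde XX+\widetilde YY$, equation \eqref{eq:para} gives
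\[
\Lambda\,(z^n\Phi)(a)\,u=-a^n\Lambda u .
\]
The left side is a real-linear function of $(b,y)$ whose coefficients are analytic in $W$. For the coefficients at $W_*$, this function is $b$. We can therefore solve for $b$ and write
\[
\Phi=\mathcal L(W)\Psi,\qquad\Psi=(y,a^n),
\]
with an analytic family of real-linear maps $\mathcal L(W)$. These maps are injective, because $\Lambda u\neq0$. Consequently,
\begin{equation}\label{eq:normal}
f=\langle G(W)\Psi,\Psi\rangle
\end{equation}
with $G$ analytic and positive definite. In particular, $\cP$ is locally given by $a=0$ and $y=0$, and Proposition~\ref{prop:slow} applies to $a$. Indeed, at every nearby Parseval layer the coordinate directions of $a$ lie in the kernel of $\dd\Phi$, since $n\geq2$.

\emph{Step 3: upper bounds.} Differentiate \eqref{eq:normal} along the curve $(x,\lambda^{1/n}a,\lambda y)$ at $\lambda=1$. The derivative is $(2+o(1))f$, so
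\[
f\le C\|\nabla f\|(|a|+|y|)\le C\|\nabla f\|f^{1/(2n)} .
\]
By \eqref{eq:descent}, $f_t-f_{t+1}\geq cf_t^{2-1/n}$, and hence $f_t\le Ct^{-n/(n-1)}$. Both upper bounds follow, as $\dist(W,\cP)\asymp|a|+|y|\le Cf^{1/(2n)}$.

\emph{Step 4: lower bounds.} Put $p=\dd y(W_*)^*\,\partial_yf$, which takes values in $(\ker D)^\perp$. From \eqref{eq:normal} we get $|\Psi|\le C(\|p\|+|a|^n)$ and $|\partial_{x,a}f|\le C|\Psi|(|\Psi|+|a|^{n-1})$. Thus
\[
\|\nabla f-p\|\le o(1)\|p\|+C|a|^{2n-1}.
\]
In particular, $\dd p(W_*)=\nabla^2f(W_*)=\frac12D^*D$. One step changes $W$ by $-\frac12\nabla f$, and $I-\frac14D^*D$ is a strict contraction on $(\ker D)^\perp$. Hence there are $\theta<1$ and $C_0$ such that, along the orbit,
\begin{align*}
\|p_{t+1}\|&\le\theta\|p_t\|+C_0|a_t|^{2n-1},\\
|a_{t+1}-a_t|&\le C_0\big(\|p_t\|+|a_t|^{2n-1}\big).
\end{align*}
Let $\kappa=2C_0/(1-\theta)$ and consider the open set
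\begin{equation}\label{eq:cusp}
\mathcal C=\{W:\|p\|<\kappa|a|^{2n-1}\}.
\end{equation}
It has points arbitrarily close to $W_*$, since $\partial_yf=0$ can be solved for $y$ when $(x,a)$ is given.

If $W^{(t)}\in\mathcal C$, then
\[
|a_{t+1}|\geq|a_t|\big(1-C|a_t|^{2n-2}\big),\qquad\|p_{t+1}\|\le\tfrac{1+\theta}2\kappa|a_t|^{2n-1}.
\]
So $W^{(t+1)}\in\mathcal C$, provided the neighborhood is small. From then on, $|a_t|^{-(2n-2)}$ grows by at most a constant per step. This gives $|a_t|\geq ct^{-1/(2n-2)}$ for large $t$, and both lower bounds follow.

If the orbit never enters $\mathcal C$, then $\|p_{t+1}\|\le\frac{1+\theta}2\|p_t\|$ for all $t$. Then $p_t$, $a_t$ and $\eps_t$ all decay geometrically. By Proposition~\ref{prop:slow}, this happens only on a null set.
\end{proof}

For $n=2$ the error has order $1/t$, so each additional digit of accuracy multiplies the number of steps by about ten. For long kernels the factor approaches one hundred. Since $\mathcal C$ is open, the slow behavior has positive probability under every initialization with a positive density.

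\section{Convergence or Collapse}\label{sec:global}

\subsection{No spurious minima among frames}

We next ask whether the limit is Parseval. The following is an analogue of the scalar theorem of~\cite{legat} for complex matrix polynomials of full column rank. Two ideas in the proof come from that paper: taking square roots modulo a polynomial, and using null directions of the Hessian.

\begin{proposition}\label{prop:landscape}
A frame $W$ with $\nabla f(W)=0$ and $\nabla^2f(W)\geq0$ is Parseval.
\end{proposition}

\begin{proof}
The gradient of $f$ as a function of $Q$ is $H=I-Q^{-1/2}$. On row polynomials of degree at most $n$, define the Hermitian form $[u,v]=\int uHv^*$, and let $\mathcal R$ be its radical. The first-order condition says that the rows of $W$ lie in $\mathcal R$. If $D_WU=0$, then $\nabla^2f(U,U')=2\operatorname{Re}\sum_j[U^j,U'^j]$ for all $U'\in\cK$, where superscripts denote rows. Since the Hessian is positive semidefinite,
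\begin{equation}\label{eq:socp}
D_WU=0\quad\Longrightarrow\quad\sum_j[U^j,U^j]\geq0,\ \text{ with equality only if all }U^j\in\mathcal R .
\end{equation}
It suffices to show that the form is positive semidefinite. Indeed, constant rows then give $\int\tr H\geq0$, while the rows of $W$ give $\int\tr HQ=0$. Hence $\int\tr(I-Q^{-1/2})(Q-I)\le0$, which forces $Q=I$.

Replace each polynomial $u(z)$ by $(x+i)^nu(\frac{x-i}{x+i})$, and write $u^\sharp(x)=u(\bar x)^*$. The form now depends linearly on $v^\sharp u$, so $[xu,v]=[u,xv]$ for degrees below $n$. The condition $D_WU=0$ becomes $W^\sharp U+U^\sharp W=0$. The leading coefficient of $W$ is its former value at $z=1$, which has rank $d$. Multiplying by a constant left inverse gives a monic $d\times d$ polynomial of degree $n$ with rows in $\mathcal R$.

Extend the form to all of $\CC[x]^{1\times d}$ by taking remainders modulo the rows of this monic polynomial. Multiplication by $x$ is then symmetric, so the radical is a $\CC[x]$-module. The form therefore descends to the finite-dimensional space
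\[
\mathcal X=\CC[x]^{1\times d}\big/\,\CC[x]^{1\times M}W .
\]
The generalized eigenspaces $\mathcal X_\lambda$ and $\mathcal X_\mu$ of $x$ are orthogonal unless $\mu=\bar\lambda$. It remains to show $[\rho,\rho]\geq0$ for a row $\rho$ that represents a nonzero element of $\mathcal X_\lambda+\mathcal X_{\bar\lambda}$.

Let $m$ be the monic real polynomial of least degree such that $m\rho=yW$ for a polynomial row $y$. Its zeros are $\lambda$ and $\bar\lambda$. By minimality, $y$ does not vanish at both. For a real polynomial $q$, let $R$ be the strictly proper part of the rational matrix $iqy^\sharp y/m$. Then $R^\sharp=-R$, and $U=RW$ differs from $iqy^\sharp\rho$ by a polynomial left multiple of $W$. So $U$ is a polynomial of degree below $n$ with $D_WU=0$, and
\[
\sum_j[U^j,U^j]=[q^2\sigma\rho,\rho],\qquad\sigma=yy^\sharp .
\]

If $\lambda$ is real, then $\sigma(\lambda)>0$. A Taylor polynomial $q$ of $\sigma^{-1/2}$ satisfies $q^2\sigma\equiv1$ modulo $m$, and \eqref{eq:socp} gives $[\rho,\rho]\geq0$.

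If $\lambda$ is not real, Hermite interpolation of the constants $i$ at $\lambda$ and $-i$ at $\bar\lambda$ gives a real $q$ with $q^2\equiv-1$ modulo $m$. Comparing with $q=1$, we get equality in \eqref{eq:socp}. Thus $y_j^\sharp\rho$ lies in the radical for every $j$. Some $y_j^\sharp$ acts invertibly on $\mathcal X_\lambda$ or on $\mathcal X_{\bar\lambda}$, so one of the two components of $\rho$ lies in the radical. The other is orthogonal to itself, and hence $[\rho,\rho]=0$.
\end{proof}

\subsection{The generic limit}

Smooth gradient methods almost never converge to strict saddles~\cite{lee}. That result does not apply directly, because $\cT$ is not a local diffeomorphism and the limit may be a point where $f$ is not differentiable. We adapt the underlying cone argument by following the polar factors.

\begin{theorem}\label{thm:global}
For almost every layer, the orbit is infinite and one of the following holds.
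\begin{enumerate}[(i)]
\item It converges to a Parseval layer.
\item It \emph{collapses}: its limit has rank less than $d$ at every $z\in\CC$. In this case $A_t\to0$, and $f_t\geq1$ for all $t$.
\end{enumerate}
In particular, (i) holds for almost every $W$ with $\inf_{\lambda>0}f(\lambda W)<1$, and so for almost every $W$ if $d=1$.
\end{theorem}

\begin{proof}
Consider an infinite orbit whose limit $W_*$ is not Parseval but has rank $d$ at some point. Put $Q_*=W_*^*W_*$. We claim that, for $M\times d$ functions $X$ on $\Omega$,
\begin{equation}\label{eq:inj}
XQ_*^{1/2}=0\ \text{ and }\ PX=0\quad\Longrightarrow\quad X=0 .
\end{equation}
Indeed, $PX=0$ implies that $R(z)=\sum_{\omega\in\Omega}X(\omega)^*/(z-\omega)$ is $O(z^{-n-2})$ at infinity. The first condition implies that $W_*R$ has no poles. Hence $W_*R=0$, and so $R=0$.

Every accumulation point $V_*$ of the polar factors $V^{(t)}$ satisfies $V_*Q_*^{1/2}=W_*=PV_*$. By \eqref{eq:inj} it is unique, so $V^{(t)}\to V_*$. Let $\Pi$ be the orthogonal projection onto the tangent space of $\cV$ at $V_*$. On this space, define the positive semidefinite operators
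\[
\mathcal A\xi=\Pi P\xi,\qquad\mathcal B\xi=\Pi(\xi Q_*^{1/2}).
\]
By \eqref{eq:inj}, their sum is positive definite.

Take two frames with polar factors, $(W,V)$ and $(W',V')$, in a small neighborhood $\mathcal O$ of $(W_*,V_*)$. Put $\xi=\Pi(V'-V)$, so that $V'-V=\xi+o(\|\xi\|)$ as $\mathcal O$ shrinks. We have
\[
W'-W=(V'-V)Q'^{1/2}+V(Q'^{1/2}-Q^{1/2}),
\]
and the last term is normal to $\cV$ at $V$. Projecting onto the tangent space at $V$, and comparing this projection with $\Pi$, gives
\begin{equation}\label{eq:polar}
\Pi(W'-W)=\mathcal B\xi+o(\|\xi\|+\|W'-W\|).
\end{equation}
Two orbits that stay in $\mathcal O$ therefore satisfy
\begin{equation}\label{eq:pencil}
\mathcal B\xi_{t+1}=\mathcal A\xi_t+o(\|\xi_t\|+\|\xi_{t+1}\|).
\end{equation}

Suppose that $\mathcal A\le\mathcal B$. Then $\mathcal B>0$, so $W_*$ is a frame: a null vector $w$ of $Q_*(\omega)$ would give the null vector $iV_*ww^*$ of $\mathcal B$, supported at $\omega$. Hence $W_*$ is a fixed point of $\cT$, and $\dd\cT(W_*)=P\mathcal B^{-1}\Pi$ by \eqref{eq:polar}. The nonzero eigenvalues of this map are those of $\mathcal B^{-1}\mathcal A$, which are at most $1$. Thus $\nabla^2f(W_*)\geq0$, contradicting Proposition~\ref{prop:landscape}.

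It follows that $(\mathcal A+\mathcal B)^{-1}\mathcal A$ has an eigenvector $e$ with eigenvalue above $\frac12$; note that $Pe\ne0$. This operator has spectrum in $[0,1]$ and is self-adjoint for the inner product defined by $\mathcal A+\mathcal B$, whose norm we denote by $|\cdot|$. Split $\xi_t=u_t+v_t$ according to the spectrum in $(\frac12,1]$ and in $[0,\frac12]$. By \eqref{eq:pencil}, there is $\theta<1$ with
\[
|u_t|\le\theta|u_{t+1}|+o(|\xi_t|+|\xi_{t+1}|),\qquad|v_{t+1}|\le|v_t|+o(|\xi_t|+|\xi_{t+1}|).
\]
If $\mathcal O$ is small and $|u_t|>|v_t|$, then both $|u_t|$ and $|v_{t+1}|$ are at most $\frac{1+\theta}2|u_{t+1}|$. So this inequality persists and $|u_t|\to\infty$, which is impossible.

Let $\cN$ be the Borel set of layers whose orbits, paired with their polar factors, stay in $\mathcal O$. Suppose that $W$ and $W+hPe$ both lie in $\cN$. By \eqref{eq:polar}, relation \eqref{eq:pencil} also holds for $t=-1$ with $\xi_{-1}=he$. As $v_{-1}=0$, we must have $h=0$. So $\cN$ is null. Countably many neighborhoods $\mathcal O$ cover all limit pairs of the kind considered, and every orbit with such a limit is caught by one of the sets $\cN$. Lemmas~\ref{lem:conv} and~\ref{lem:null} give the alternative.

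In case (ii), $Q_*$ has the eigenvalue $0$ at every point of $\Omega$, so $f_t\geq f(W_*)\geq1$. The last statement follows from scale invariance and $\inf_\lambda f(\lambda W)=d-\nu(W)^2/\|W\|^2$.
\end{proof}

\subsection{Frames that collapse}

The theorem cannot be improved to say that every frame is tightened. The iteration can destroy the frame property in the limit.

\begin{proposition}\label{prop:collapse}
Let $M=d=4$ and $N>4n$. Let $J$ be the $4\times4$ matrix with ones on the subdiagonal and zeros elsewhere. For small $\epsilon>0$, the layer $\epsilon I+z^nJ$ is a frame for every signal length. Its orbit is infinite, and $A_t\to0$.
\end{proposition}

\begin{proof}
The determinant of the layer is the constant $\epsilon^4$. Let $\mathcal I$ be the set of layers $\Delta X\Delta^{-1}$, where $\Delta=\diag(1,z^n,z^{2n},z^{3n})$ and $X$ is lower bidiagonal with positive diagonal $x_1,\dots,x_4$ and positive subdiagonal $b_1,b_2,b_3$. Since $N>4n$, one step replaces $X$ by the bidiagonal part of its polar factor.

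The new entries are the partial derivatives of the nuclear norm of $X$. In each of the seven entries this norm is convex, unbounded, and analytic for positive values. It is also even, since diagonal sign matrices can flip any single entry. The derivatives are therefore positive, and $\cT\mathcal I\subset\mathcal I$. As $X\to J$, the polar factor accumulates only at matrices that differ from $J$ in the entry $(1,4)$. So the next iterate tends to $J$ as well.

Let $X$ be near $J$, with singular values $\sigma_1\geq\dots\geq\sigma_4$, and put $\mu^2=\sum_{i\le3}(\sigma_i-1)^2+\sigma_4^2$. Then
\[
f=1+\mu^2-2\sigma_4,\qquad\sigma_4\le2x_1x_2x_3x_4,\qquad\|XX^*X-X\|\le C\mu .
\]
The entries $(3,1)$ and $(4,2)$ of $XX^*X-X$ are $b_1b_2x_2$ and $b_2b_3x_3$. Since $x_1x_4$ is small, we obtain $f\geq1+c(x_2^2+x_3^2)$. Lemma~\ref{lem:conv}(ii) now applies at $W_*=z^nJ$, where $f=1$. It gives $f_t\to1$, so $x_2,x_3\to0$ and $A_t=\sigma_4^2\to0$.
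\end{proof}

\section{Tightening at Random Initialization}\label{sec:random}

\subsection{Wide layers}

Let $\mathbf W=(W_0,\dots,W_n)\in\CC^{M\times L_K}$ be the matrix whose rows are the kernels. If $M\geq L_K$, it generically has full column rank. A monotone determinant then excludes both collapse and slow convergence.

\begin{theorem}\label{thm:wide}
If $\mathbf W$ has rank $L_K$, the orbit is infinite and converges geometrically to a Parseval layer.
\end{theorem}

\begin{proof}
Such a layer is a frame. For a Hermitian function $X$, let $T_X$ be the block Toeplitz matrix $(\int z^{k-l}X)_{k,l=0}^n$. It is the compression of right multiplication by $X$ to row polynomials of degree at most $n$. One step maps $\mathbf W$ to $\mathbf WT$ with $T=T_{Q^{-1/2}}>0$, so the rank is preserved.

Jensen's inequality in an eigenbasis of $T$ gives a Szeg\H{o}-type bound, which we combine with $\log q\le q-1$:
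\[
\log\det T\geq(n+1)\int\tr\log Q^{-1/2}\geq\tfrac{n+1}2\big(d-\|W\|^2\big).
\]
The right side is nonnegative after the first step. From then on $\det\mathbf W^*\mathbf W$ is nondecreasing, so the limit has rank $L_K$. The limit is thus a frame and a fixed point, and it satisfies $T=I$. This forces equality above, and hence $Q=I$.

The kernel matrix of $D_W^*X=2P(WX)$ is $2\mathbf WT_X$. At the limit, $D_W^*$ is therefore injective on trigonometric polynomials of degree at most $n$. By \eqref{eq:local}, $\|\nabla f\|^2\geq cf$ nearby, and \eqref{eq:descent} gives the geometric rate.
\end{proof}

\subsection{Gaussian kernels}

A random layer gets closer to being tight as its width grows. The next theorem shows that this does not make the contraction factor small.

\begin{theorem}\label{thm:random}
Let the kernel entries be i.i.d.\ circularly symmetric complex Gaussian variables. The following holds.
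\begin{enumerate}[(i)]
\item If $M\geq d^2$, the orbit converges to a Parseval layer with probability at least $1-\exp(-(n+1)(\sqrt M-d)^2)$.
\item As $M\to\infty$ with $d,n,N$ fixed, both $\liminf_t\eps_t^{1/t}$ and $\limsup_t\eps_t^{1/t}$ converge in probability to $1-d/L_K$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scale invariance, we may take the variance to be $1/(M(n+1))$. Then $\mathbb Ef\le\mathbb E\|\Phi\|^2=d^2/M$. The function $\sqrt f$ is $1$-Lipschitz. Gaussian concentration bounds the probability of $f\geq1$ by $\exp(-M(n+1)(1-d/\sqrt M)^2)$, and Theorem~\ref{thm:global} gives (i).

For (ii), put $\mathbf G=\mathbf W^*\mathbf W$ and $\mathbf G_*=I/(n+1)$. Both $\Phi$ and the update $\mathbf G\mapsto T\mathbf GT$ depend only on $\mathbf G$. We may thus replace $\mathbf W$ by $\mathbf G^{1/2}$, which makes all constants independent of $M$. At $\mathbf G_*$ we have $\Phi=0$, and for $X$ of degree at most $n$,
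\[
\tfrac14\|D_W^*X\|^2=\tr(T_X\mathbf G_*T_X)=\sum_{|k|\le n}\Big(1-\frac{|k|}{n+1}\Big)\|X_k\|^2 .
\]
Let $\mathcal M$ multiply lag $k$ by $|k|/(n+1)$. By \eqref{eq:local}, $\Phi(\cT W)=(I-\frac14D_WD_W^*)\Phi+O(\|\Phi\|^2)$. Near $\mathbf G_*$ we therefore have
\[
\Phi^{(t+1)}=\mathcal M\Phi^{(t)}+O\big(\|\mathbf G^{(t)}-\mathbf G_*\|\,\|\Phi^{(t)}\|\big),\qquad\mathbf G^{(t+1)}-\mathbf G^{(t)}=O(\|\Phi^{(t)}\|).
\]
Let $\delta=\|\mathbf G^{(0)}-\mathbf G_*\|$ be small. Since $\|\mathcal M\|<1$, induction gives $\|\mathbf G^{(t)}-\mathbf G_*\|\le C\delta$ for all $t$. Hence $\|\Phi^{(t+1)}\|\le(\frac n{n+1}+C\delta)\|\Phi^{(t)}\|$.

Split $\Phi=\Phi'+\Phi''$, where $\Phi'$ contains the lags $\pm n$. The map $\mathcal M$ multiplies $\Phi'$ by $\frac n{n+1}$ and has norm $\frac{n-1}{n+1}$ on the other lags. For fixed $\kappa\geq1$ and small $\delta$, the cone $\|\Phi''\|<\kappa\|\Phi'\|$ is thus invariant. In this cone, each step multiplies $\|\Phi'\|$ by at least $\frac n{n+1}-C\kappa\delta$.

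By the central limit theorem, $\sqrt M(\mathbf G^{(0)}-\mathbf G_*)$ converges in law to a nondegenerate Gaussian Hermitian matrix. So $\delta\to0$ in probability, and the limiting probability of starting in the cone tends to $1$ as $\kappa\to\infty$. This proves (ii), since $\frac n{n+1}=1-d/L_K$.
\end{proof}

Even for very wide layers, each further digit of accuracy thus eventually costs a number of steps proportional to $L_K/d$.

\section{Generalizations}\label{sec:multi}

\subsection{Multi-channel layers}

All proofs use only the polyphase matrix. They apply to multi-channel layers, with $d$ equal to the number of input channels times the stride, and $n+1$ equal to the kernel size divided by the stride. Layers with stride one and equally many input and output channels are square. For them, a common initialization falls into the slow case.

\begin{corollary}
Consider layers with stride one, kernel size $2m+1\geq3$, and the same odd number of input and output channels. For almost every initialization near the identity kernel, FIR-tightening converges to a Parseval layer and $\sum_t\eps_t=\infty$.
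\end{corollary}

\begin{proof}
The identity kernel is supported on the middle tap, so its polyphase matrix is $z^mI_d$. Its degree $dm$ is not divisible by $n=2m$. Apply Theorem~\ref{thm:square}.
\end{proof}

\subsection{Real kernels}

The map $\cT$ commutes with conjugation of the coefficients, so real layers stay real. Theorem~\ref{thm:wide} applies to them as stated, and the layers in Proposition~\ref{prop:collapse} are real.

The rates in Theorem~\ref{thm:rate} also hold on a nonempty open set of real layers. To see this, take $x=0$ and a small real $a\neq0$ in its proof. The solution of $\partial_yf=0$ is unique, so it is fixed by conjugation. It is therefore a real layer in the open set \eqref{eq:cusp}. The almost-everywhere statements are proved for complex kernels only.

\section{Discussion and Outlook}\label{sec:conclusion}

The reliable convergence observed in~\cite{haider} is a theorem when the kernels span $\CC^{L_K}$, but it does not extend to all frames. For narrow layers, FIR-tightening can need almost $\epsilon^{-2}$ steps on an open set of nearly tight initializations, and no run with a Parseval limit is slower than order $\epsilon^{-2}$. For square layers, a divisibility condition decides whether geometric convergence is possible on a set of positive measure.

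Two questions remain open. First, we have not excluded that the collapsing layers have positive measure when $1<d\le M<L_K$. Our examples lie in a proper subspace, and by Theorem~\ref{thm:global} a null set would mean that almost every layer is tightened. Second, the generic rate for $2d\le M<L_K$ is not determined. A replacement for the monotone determinant of Theorem~\ref{thm:wide} that remains nonzero in this range would be a natural way to prove geometric convergence there.

\end{document}
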